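# A short proof of strong convergence for maximal monotone operators, closed relatively quasi-nonexpansive mappings, variational inequalities and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Saewan, Kumam and Cho on approximating a common solution of a maximal monotone inclusion, a fixed point problem, a variational inequality and an equilibrium problem. The printed statement needs two corrections, both of which its original proof already uses: the relatively quasi-nonexpansive mapping must be closed, and the shrinking sets must be defined by a single inequality. Examples on the real line show that neither correction can be omitted. Our proof rests on one inequality, obtained by adding instances of the three-point identity. It works in every reflexive, smooth and locally uniformly convex Banach space, and it requires only $\liminf_n\alpha_n<1$ of the averaging coefficients $\alpha_n\in[0,1]$.

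**Keywords** Shrinking projection method · Three-point identity · Variational inequality · Equilibrium problem · Relatively quasi-nonexpansive mapping · Maximal monotone operator

**Mathematics Subject Classification** 47H05 · 47H09 · 47H10

## 1 Introduction

Many questions in convex optimization ask for a zero of a maximal monotone operator that also satisfies other constraints. Hybrid projection methods treat each constraint by its own step and add a projection to force convergence in norm. Their convergence proofs tend to lengthen with each new step. For the method considered here, all the steps can be estimated at once.

Let $E$ be a real smooth Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. The *duality mapping* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Following Alber [2], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

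For $M\subset E$ and $\xi\in E^*$, the *generalized projection* $\Pi_M\xi$ is the unique minimizer of $w\mapsto\|w\|^2-2\langle w,\xi\rangle$ on $M$, when there is one. In particular, $\Pi_MJx$ minimizes $\phi(\cdot,x)$ on $M$.

We consider four problems.

(1) An operator $B:E\rightrightarrows E^*$ with domain $D(B)$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for all $x^*\in Bx$ and $y^*\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension. We seek a point of $B^{-1}0=\{x:0\in Bx\}$.

(2) For $\theta:C\times C\to\mathbb R$, the *equilibrium problem* has the solution set
$$EP(\theta)=\{x\in C:\theta(x,y)\ge0\ \ \forall y\in C\}.$$

(3) For $A:C\to E^*$, the *variational inequality* has the solution set
$$VI(A,C)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \ \forall y\in C\}.$$

(4) For $T:C\to C$, we seek a point of $F(T)=\{x:Tx=x\}$. We call $T$ *relatively quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in C$. We call $T$ *closed* if its graph is norm closed.

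In 2005, Matsushita and Takahashi [13] obtained a strongly convergent hybrid method for relatively nonexpansive mappings in uniformly convex and uniformly smooth spaces. In 2008, Takahashi, Takeuchi and Kubota [19] introduced the shrinking projection method in Hilbert spaces. Banach space versions of these methods followed for equilibrium problems [20], maximal monotone operators [9] and closed relatively quasi-nonexpansive mappings [14].

In 2009, Kimura and Takahashi [11] simplified the analysis of the shrinking projection method. They used Mosco convergence to identify the limit as the projection onto the intersection of the shrinking sets, which allowed weaker assumptions on the space and the coefficients. In the same year, Aoyama, Kohsaka and Takahashi gave general projection theorems for sequences of mappings [3] and developed the theory of strongly relatively nonexpansive sequences [4]. Bauschke, Chen and Wang [5] later gave an abstract shrinking principle for Bregman distances in finite dimensions.

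In 2013, Saewan, Kumam and Cho [18] combined the four problems. With the resolvents $F_r$, $J_r$, $K_r$ of $A$, $B$, $\theta$ recalled in Section 2, their proof analyses the iteration with $x_1\in E$, $C_1=C$ and

$$\begin{cases}
z_n=F_{r_n}x_n,\qquad v_n=J_{r_n}z_n,\\
y_n=\Pi_C\big(\alpha_nJx_n+(1-\alpha_n)JTv_n\big),\\
u_n=K_{r_n}y_n,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}Jx_1 .
\end{cases}\tag{1.1}$$

Their Theorem 3.1 asserts strong convergence to the generalized projection of $Jx_1$ onto the common solution set, assumed nonempty. It takes $E$ uniformly convex and uniformly smooth, $\liminf_n\alpha_n(1-\alpha_n)>0$ and $\inf_nr_n>0$.

The printed statement differs from its proof in two places. First, it does not assume that $T$ is closed, although Step 6(a) of the proof uses this. Second, it defines

$$C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,z_n)\le\phi(z,x_n)\},\tag{1.2}$$

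whereas the proof, the corollaries and the applications use the single inequality in (1.1). Each discrepancy makes the printed statement false (Examples 3.4 and 3.5). By the theorem of [18] we therefore mean the statement for (1.1) with $T$ closed.

Most of the proof in [18] is spent showing that $x_n\to p$ and $u_n\to p$ force $p$ to solve all four problems. The projection principles in [3,5,11] leave this verification to be done. In [18] it is done by separate estimates for the individual steps, using Xu's inequality [23] in $E^*$ and the uniform continuity of $J$ and $J^{-1}$ on bounded sets. Recent work of Uba [21,22] on related schemes also relies on a uniform convexity inequality in the dual space.

In this paper we replace those estimates by the single inequality (3.1) and dispense with these tools. We prove the corrected theorem of [18] under weaker assumptions on $E$ and $\{\alpha_n\}$. For closed $T$, we also determine exactly when the printed rule (1.2) gives the asserted limit. We quote only textbook facts and the classical existence of the resolvents, which is needed to write down (1.1).

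## 2 Preliminaries

From now on, $E$ is reflexive, smooth and *locally uniformly convex*. The last condition means that

$$\|c_n\|\to\|p\|\ \text{ and }\ \|c_n+p\|\to2\|p\|\quad\Longrightarrow\quad c_n\to p.\tag{2.1}$$

It implies strict convexity. Every uniformly convex Banach space is reflexive and satisfies (2.1). Arrows between vectors denote norm convergence.

The definition of $\phi$ gives $\phi(x,y)\ge(\|x\|-\|y\|)^2$. Expanding it gives the *three-point identity* (see [7])

$$\phi(w,x)-\phi(w,z)-\phi(z,x)=2\langle w-z,Jz-Jx\rangle.\tag{2.2}$$

*Remark 2.1* We use the following textbook facts (see [2,8]).

(1) By smoothness, $2J$ is the Gâteaux derivative of $\|\cdot\|^2$, and $J$ is norm-to-weak\* continuous. Since $\|Jy\|=\|y\|$, the functions $(x,y)\mapsto\langle x,Jy\rangle$ and $\phi$ are therefore continuous on $E\times E$.

(2) The function $\|\cdot\|^2-2\langle\cdot,\xi\rangle$ is continuous, strictly convex and coercive. Hence $y=\Pi_M\xi$ exists for every nonempty closed convex $M$. Differentiating at $y$ along segments of $M$ gives

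$$\langle w-y,Jy-\xi\rangle\ge0,\qquad\forall w\in M.\tag{2.3}$$

The first lemma is a local form of a result of Kamimura and Takahashi [10].

**Lemma 2.2** *Suppose that $\phi(a_n,b_n)\to0$. If one of the sequences $\{a_n\}$, $\{b_n\}$ converges to $p$, then so does the other.*

*Proof* Since $(\|a_n\|-\|b_n\|)^2\le\phi(a_n,b_n)$, both norms tend to $\|p\|$. This settles the case $p=0$, so let $p\neq0$. The definition of $\phi$ gives $\langle a_n,Jb_n\rangle\to\|p\|^2$, and hence

$$\|a_n\|+\|b_n\|\ge\|a_n+b_n\|\ge\frac{\langle a_n+b_n,Jb_n\rangle}{\|b_n\|}\to2\|p\|.$$

Thus $\|a_n+b_n\|\to2\|p\|$. Replace the convergent sequence by $p$ in this limit and apply (2.1) to the other. □

The bifunction $\theta$ is subject to the usual conditions, for all $x,y,z\in C$:

- (A1) $\theta(x,x)=0$;
- (A2) $\theta(x,y)+\theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\theta(tz+(1-t)x,y)\le\theta(x,y)$;
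- (A4) $\theta(x,\cdot)$ is convex and lower semicontinuous.

Let $B$ be maximal monotone, $x\in E$ and $r>0$. The *resolvents* are defined by

$$z=K_rx\iff z\in C\ \text{ and }\ \theta(z,w)+\tfrac1r\langle w-z,Jz-Jx\rangle\ge0\quad\forall w\in C,\tag{2.4}$$

$$z=J_rx\iff\tfrac1r(Jx-Jz)\in Bz.\tag{2.5}$$

In a reflexive, smooth and strictly convex space, each right-hand condition has exactly one solution $z$. See Blum and Oettli [6] and also [20] for (2.4), and Rockafellar [16] for (2.5). We use nothing about the resolvents beyond these defining relations.

If $A:C\to E^*$ is continuous and monotone, then $\theta_A(x,y)=\langle y-x,Ax\rangle$ satisfies (A1)–(A4), and $EP(\theta_A)=VI(A,C)$. The resolvent $F_r$ is defined by (2.4) with $\theta_A$ in place of $\theta$.

The next lemma collects familiar properties (compare [12,20,24]), with one proof for all three resolvents.

**Lemma 2.3** *Let $(R_r,S)$ be one of the pairs $(K_r,EP(\theta))$, $(F_r,VI(A,C))$, $(J_r,B^{-1}0)$.*

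*(1) If $q\in S$, $x\in E$ and $r>0$, then $\phi(q,R_rx)\le\phi(q,x)-\phi(R_rx,x)$.*

*(2) If $\inf_nr_n>0$, $a_n\to p$ and $R_{r_n}a_n\to p$, then $p\in S$.*

*Proof* The second pair is a special case of the first. Put $z=R_rx$. Combining monotonicity with (2.4) or (2.5), respectively, gives

$$\begin{aligned}
\theta(w,z)&\le\tfrac1r\langle w-z,Jz-Jx\rangle&&\text{for all }w\in C,\\
\langle z-w,w^*\rangle&\le\tfrac1r\langle w-z,Jz-Jx\rangle&&\text{whenever }w^*\in Bw.
\end{aligned}\tag{2.6}$$

(1) Take $w=q$, with $w^*=0$ in the second line. The left side is then nonnegative, and (2.2) gives the claim.

(2) Take $x=a_n$ and $r=r_n$. For fixed $w$, the right side of (2.6) tends to $0$ by Remark 2.1(1).

In the case of $B$, we obtain $\langle p-w,0-w^*\rangle\ge0$ whenever $w^*\in Bw$. Maximality gives $0\in Bp$.

In the case of $\theta$, we have $p\in C$, and lower semicontinuity gives $\theta(w,p)\le0$ for all $w\in C$. We finish with Minty's argument, as in [6]. For $y\in C$, $0<t<1$ and $w_t=ty+(1-t)p$,

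$$0=\theta(w_t,w_t)\le t\theta(w_t,y)+(1-t)\theta(w_t,p)\le t\theta(w_t,y).$$

So $\theta(w_t,y)\ge0$, and (A3) gives $\theta(p,y)\ge0$. □

## 3 Main results

**Theorem 3.1** *Let $E$ be a reflexive, smooth and locally uniformly convex real Banach space, and let $C\subset E$ be nonempty, closed and convex. Suppose that*

- *$B:E\rightrightarrows E^*$ is maximal monotone and $D(B)\subset C$;*
- *$\theta:C\times C\to\mathbb R$ satisfies (A1)–(A4);*
- *$A:C\to E^*$ is continuous and monotone;*
- *$T:C\to C$ is closed and relatively quasi-nonexpansive;*
- *$\Theta:=F(T)\cap B^{-1}0\cap EP(\theta)\cap VI(A,C)\ne\emptyset$.*

*Let $\{\alpha_n\}\subset[0,1]$ satisfy $\liminf_n\alpha_n<1$, and let $\inf_nr_n>0$. Then, for every $x_1\in E$, the iteration (1.1) is well defined, $\Pi_\Theta Jx_1$ exists, and $x_n\to\Pi_\Theta Jx_1$.*

*Proof* There are three steps.

**Step 1.** *The basic inequality, and well-definedness.*

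Whenever $x_n$ is defined, so are $z_n,v_n,y_n,u_n$, because $v_n\in D(B)\subset C$. Put

$$\rho_n=\phi(z_n,x_n)+\phi(v_n,z_n)+\phi(y_n,Tv_n)+\phi(u_n,y_n).$$

We claim that

$$(1-\alpha_n)\rho_n\le\phi(q,x_n)-\phi(q,u_n),\qquad\forall q\in\Theta.\tag{3.1}$$

Write (2.2) with $w=q$ and $z=y_n$, once for $x=x_n$ and once for $x=Tv_n$. Add the two identities with weights $\alpha_n$ and $1-\alpha_n$. The resulting right side is

$$2\big\langle q-y_n,\ Jy_n-\alpha_nJx_n-(1-\alpha_n)JTv_n\big\rangle,$$

which is nonnegative by (2.3). Discarding the term $\alpha_n\phi(y_n,x_n)\ge0$, we get

$$\phi(q,y_n)\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\big(\phi(q,Tv_n)-\phi(y_n,Tv_n)\big).$$

The assumption on $T$ and Lemma 2.3(1) give

$$\begin{aligned}
\phi(q,Tv_n)&\le\phi(q,v_n)\le\phi(q,x_n)-\phi(z_n,x_n)-\phi(v_n,z_n),\\
\phi(q,u_n)&\le\phi(q,y_n)-\phi(u_n,y_n).
\end{aligned}$$

Combining these three lines and using $1-\alpha_n\le1$ proves (3.1).

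The function $z\mapsto\phi(z,x_n)-\phi(z,u_n)$ is continuous and affine, and by (3.1) it is nonnegative on $\Theta$. By induction, each $C_n$ is closed, convex and contains $\Theta$. Hence the iteration is well defined, and $C_\infty:=\bigcap_nC_n\supset\Theta$.

**Step 2.** *Both $\{x_n\}$ and $\{u_n\}$ converge to $\Pi_{C_\infty}Jx_1$.*

For $n\ge2$, the point $x_n$ minimizes $\phi(\cdot,x_1)$ on $C_n$. The sets decrease, so $\phi(x_n,x_1)$ is nondecreasing, with limit

$$\ell\le\inf_{w\in C_\infty}\phi(w,x_1)<\infty.$$

In particular $\{x_n\}$ is bounded, so some subsequence converges weakly to a point $p$. Each $C_n$ is weakly closed, so $p\in C_\infty$. Weak lower semicontinuity gives $\phi(p,x_1)\le\ell$. Therefore $\phi(p,x_1)=\ell$ and $p=\Pi_{C_\infty}Jx_1$. For $n\ge2$,

$$\phi(p,u_n)\le\phi(p,x_n)\le\phi(p,x_1)-\phi(x_n,x_1)\to0.$$

The first inequality holds because $p\in C_{n+1}$. The second follows from (2.2) and from (2.3) applied to $x_n=\Pi_{C_n}Jx_1$. Lemma 2.2 now gives $x_n\to p$ and $u_n\to p$.

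**Step 3.** *The limit $p$ belongs to $\Theta$.*

Fix $q\in\Theta$. By Step 2 and the continuity of $\phi$, the right side of (3.1) tends to $0$. Pass to a subsequence on which $1-\alpha_n$ is bounded away from $0$. Along it, all four terms of $\rho_n$ tend to $0$. Applying Lemma 2.2 to each term gives

$$x_n\to p\ \Longrightarrow\ z_n\to p\ \Longrightarrow\ v_n\to p,
\qquad
u_n\to p\ \Longrightarrow\ y_n\to p\ \Longrightarrow\ Tv_n\to p.$$

Since $T$ is closed, $Tp=p$. Lemma 2.3(2), applied to $z_n=F_{r_n}x_n$, $v_n=J_{r_n}z_n$ and $u_n=K_{r_n}y_n$, puts $p$ in the other three solution sets. So $p\in\Theta$.

Finally, $p$ is the unique minimizer of $\phi(\cdot,x_1)$ on $C_\infty$, and $p\in\Theta\subset C_\infty$. It is therefore the unique minimizer on $\Theta$, that is, $p=\Pi_\Theta Jx_1$. □

The theorem of Saewan, Kumam and Cho is a special case.

**Corollary 3.2** ([18, Theorem 3.1], corrected) *Let $E$ be uniformly convex and uniformly smooth, and let $C,B,\theta,A,T,\Theta$ be as in Theorem 3.1. Suppose that $\{\alpha_n\}\subset[0,1]$, $\liminf_n\alpha_n(1-\alpha_n)>0$ and $r_n\ge d>0$. Then, for every $x_1\in E$, the sequence (1.1) converges strongly to $\Pi_\Theta Jx_1$.*

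*Proof* Such a space is reflexive, smooth and locally uniformly convex. Since $1-\alpha_n\ge\alpha_n(1-\alpha_n)$, we also have $\liminf_n\alpha_n<1$. □

The same proof covers the printed rule (1.2), for closed $T$, in every case in which the asserted conclusion is true.

**Corollary 3.3** *Assume the hypotheses of Theorem 3.1 and put $\bar p=\Pi_\Theta Jx_1$. Modify (1.1) by taking for $C_{n+1}$ any closed convex subset of $\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\}$, for example the set (1.2). Then $\{x_n\}$ is defined for all $n$ and converges to $\bar p$ if and only if every set $C_n$ produced contains $\bar p$.*

*Proof* Necessity holds because the sets are closed and nested. Conversely, if they all contain $\bar p$, then the iteration never stops and $\bar p\in C_\infty$. Inequality (3.1) does not depend on how $x_n$ was chosen. Thus Steps 2 and 3 show that $x_n\to p=\Pi_{C_\infty}Jx_1$ and $p\in\Theta$. Since $\phi(p,x_1)\le\phi(\bar p,x_1)$, we conclude that $p=\bar p$. □

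The next two examples show that both corrections are needed. In each, $E=C=\mathbb R$, $B=0$, $\theta=0$, $r_n=1$ and $\alpha_n=\frac12$. Thus $J_{r_n}$ and $K_{r_n}$ are the identity, and $\phi(x,y)=(x-y)^2$.

*Example 3.4* (The rule (1.2) can produce an empty set.) Let $Tx=x$, $Ax=x$ and $x_1=1$. Then $\Theta=\{0\}$, $z_n=\frac12x_n$ and $u_n=\frac34x_n$. For $x_n>0$, the rule (1.2) reads

$$C_{n+1}=C_n\cap\left[\tfrac58x_n,\tfrac34x_n\right].$$

Hence $C_2=[\frac58,\frac34]$ and $x_2=\frac34$. It follows that $C_3=[\frac58,\frac34]\cap[\frac{15}{32},\frac9{16}]=\emptyset$.

*Example 3.5* (Closedness of $T$ cannot be omitted.) Let $A=0$ and $x_1=2$. Put $Tx=\frac12(x+1)$ for $x>1$ and $Tx=0$ for $x\le1$. Then $\Theta=F(T)=\{0\}$ and $|Tx|\le|x|$, so $T$ is relatively quasi-nonexpansive. Since $z_n=x_n$, the rules in (1.1) and (1.2) agree. By induction, $x_n>1$ and

$$u_n=\tfrac14(3x_n+1),\qquad C_{n+1}=\left(-\infty,\tfrac18(7x_n+1)\right],\qquad x_{n+1}=\tfrac18(7x_n+1).$$

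Thus $x_n=1+(\frac78)^{n-1}\to1\notin\Theta$.

*Remark 3.6* The proof relates to earlier work as follows.

1. Identifying the limit through $C_\infty$, and using a subsequence when $\liminf_n\alpha_n<1$, are ideas of Kimura and Takahashi [11]. Step 2 carries out the first directly, without a Mosco convergence theorem or the Cauchy argument of [5,18,21].

2. Adding descent inequalities along a composition goes back at least to Reich [15] and underlies [4]. The weighted form of (2.2) is known as the bias–variance decomposition of a Bregman distance (see, for example, [1]).

3. The simplification comes from applying this weighted identity to the step that defines $y_n$. In [18], Xu's inequality leaves a remainder $\alpha_n(1-\alpha_n)g(\|Jx_n-JTv_n\|)$, where $g$ is a modulus for $E^*$. That remainder must then be transferred back to $E$. Our remainder $(1-\alpha_n)\phi(y_n,Tv_n)$ has the same form as those of the resolvents, so all four enter one sum.

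4. Inequality (3.1) yields both $\Theta\subset C_n$ and the limits needed in Step 3. We need no convexity assumption on $E^*$, no uniform continuity of $J$, and no use of $J^{-1}$. Nor do we need stability theorems for compositions and convex combinations of mappings, or a proof that the four solution sets are closed and convex.

## 4 Applications

### 4.1 Application to Hilbert spaces

Write $P_M$ for the metric projection onto $M$. In a Hilbert space, the relatively quasi-nonexpansive mappings are exactly the quasi-nonexpansive ones.

**Theorem 4.1** *Let $E$ be a real Hilbert space, and let the remaining data satisfy the hypotheses of Theorem 3.1, so that $T$ is closed and quasi-nonexpansive. Starting from $x_1\in E$ and $C_1=C$, put*

$$\begin{cases}
u_n=K_{r_n}\big(\alpha_nx_n+(1-\alpha_n)T(I+r_nB)^{-1}F_{r_n}x_n\big)&\text{if }n\ge2,\\
u_1=K_{r_1}P_C\big(\alpha_1x_1+(1-\alpha_1)T(I+r_1B)^{-1}F_{r_1}x_1\big),\\
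C_{n+1}=\{z\in C_n:\|z-u_n\|\le\|z-x_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_1 .
\end{cases}$$

*Then $x_n\to P_\Theta x_1$.*

*Proof* Here $J=I$, $\phi(x,y)=\|x-y\|^2$ and $\Pi_M=P_M$. For $n\ge2$ we have $x_n\in C$, so the projection onto $C$ in (1.1) has no effect. Apply Theorem 3.1. □

### 4.2 Application to convex minimization

**Theorem 4.2** *Let $E,C,\theta,A,T,\{\alpha_n\},\{r_n\}$ be as in Theorem 3.1. Let $f:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $\operatorname{dom}f\subset C$. Suppose that*

$$\Theta:=F(T)\cap\operatorname{argmin}f\cap EP(\theta)\cap VI(A,C)\ne\emptyset.$$

*In (1.1), take*

$$v_n=\operatorname*{argmin}_{w\in E}\Big\{f(w)+\frac1{2r_n}\phi(w,z_n)\Big\}.$$

*Then $x_n\to\Pi_\Theta Jx_1$.*

*Proof* The subdifferential $B=\partial f$ is maximal monotone [17], with $D(B)\subset C$ and $B^{-1}0=\operatorname{argmin}f$. If $v=J_rx$, then (2.5), the subgradient inequality and (2.2) give

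$$f(w)+\frac1{2r}\phi(w,x)\ge f(v)+\frac1{2r}\phi(v,x)+\frac1{2r}\phi(w,v),\qquad\forall w\in E.$$

By Lemma 2.2 for constant sequences, $\phi(w,v)>0$ when $w\ne v$. So $v$ is the unique minimizer of the left side. Hence $v_n=J_{r_n}z_n$, and Theorem 3.1 applies. □
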